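# On optimal spectral norm convergence for covariance matrices with smooth Cholesky subdiagonals

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62H12, 62C20; secondary 62M10

**Keywords:** Covariance matrix estimation; Local stationarity; Minimax rate; Modified Cholesky decomposition; Smoothing

**Abstract.** Smoothing the subdiagonals of the modified Cholesky factor is a standard way to estimate a $p\times p$ covariance matrix from a small number $n$ of replicates. We determine how much can be gained from such smoothness in spectral norm. We consider Gaussian data with covariance eigenvalues bounded above and below, Cholesky coefficients that decay with exponent $\alpha$, and subdiagonals and innovation variances of smoothness $\beta$. For $1\le n\le p^{2\alpha}$ we find the minimax rate over a row-sum class and an entrywise class, except on one critical curve for the first class, where our upper bound has an extra term. The covariance matrix, its inverse and the Cholesky factor have the same rate. Over the row-sum class, with smoothness in rescaled time, one observation permits uniformly consistent estimation if and only if $\max(\alpha,\beta)>1/2$. The rates are attained by a minimum distance estimator that uses the parameters of the class.

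## 1. Introduction

Longitudinal studies often record many measurements on few subjects, and a time series is the extreme case of one subject. The covariance matrix $\Sigma$ of $y=(y_1,\dots,y_p)^\top$ can then be estimated only by exploiting structure. The modified Cholesky decomposition (MCD) of Pourahmadi [1] expresses structure through the regressions

$$y_t=\sum_{j=1}^{t-1}\phi_{t,t-j}\,y_{t-j}+\varepsilon_t,\qquad T\Sigma T^\top=D. \tag{1}$$

Here $T$ is unit lower triangular with entries $-\phi_{ts}$ below the diagonal, and $D$ is diagonal with entries $\sigma_t^2=\operatorname{var}(\varepsilon_t)$.

There are two main ways to regularize $T$. One shrinks or removes coefficients [2,3]. The other smooths them along the subdiagonals [4–6]. Tai [7] combined the two. Liang, Dai and Jin [8] studied the combined estimator when $T$ has $s$ nonzero coefficients and $(s+p)\log p=o(n)$. Their Frobenius rate $\{(s+p)\log p/n\}^{1/2}$ equals the rate for shrinkage alone [9], while their simulations suggest that smoothing helps with $n=10$ and $p$ up to $100$. This raises the question of what smoothness is worth when replicates are scarce. We answer it in spectral norm, which controls all variances of linear combinations and all Mahalanobis distances at once. We use polynomial decay of the coefficients in place of exact sparsity.

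Optimal spectral norm rates are known at two extremes. Without smoothness, Liu and Ren [10] found them for precision matrices with a decaying Cholesky factor; see also [11]. Consistency then requires $n/\log p\to\infty$. For Toeplitz covariance matrices they were found by Cai, Ren and Zhou [12].

Between the extremes, the closest work is that of Ding and Zhou [13]. They estimate smooth Cholesky subdiagonals from one, possibly non-Gaussian, series with dependence decay exponent above $10$. They obtain the optimal rate for the individual coefficient functions and an upper bound for the precision matrix. Related results concern autoregressions of fixed order [14] and evolutionary spectra in integrated squared error [15]. To our knowledge, the minimax spectral norm rate between the extremes has not been determined.

We determine it for Gaussian data with bounded eigenvalues, for $1\le n\le p^{2\alpha}$ and every time scale $1\le\ell\le p$ of smoothness, apart from a critical curve described in Section 3. The case $\ell=1$ recovers the rates of [10] in this range. The case $\ell=p$ shows two new effects in the row-sum class:

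- Smoothness can replace decay as the condition for consistency.
- The minimax rate can stay unchanged over a polynomially long range of sample sizes.

The main difficulty is that the subdiagonals of $\Sigma$ need not be smooth when those of $T$ are, because the recursion (1) starts at $t=1$. We overcome it with an exact identity for the difference of two covariance matrices in which this edge effect cancels.

Several tools are borrowed. Describing off-diagonal decay as smoothness under a group of automorphisms follows Gröchenig and Klotz [16]. Writing a taper as an average of diagonal blocks is used in [17]. The ratio of dependence length to stationarity length is familiar from the theory of underspread processes [18]. Our lower bound extends the idea in [10] of concentrating many rows on a few columns.

Throughout, $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, $\operatorname{low}(A)$ is the strictly lower triangular part, and $A_J$ is the principal submatrix on an interval $J$ of integers. A matrix has band $k$ if $A_{ts}=0$ for $|t-s|>k$. Vectors and matrices are extended by zero to $\mathbb Z$ when needed, and $U$ is the shift $(Uu)_t=u_{t-1}$. The constants $C,c>0$ and those in $\lesssim$ and $\asymp$ depend only on the class parameters $\alpha,\beta,h,L$.

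Section 2 defines the estimator and Section 3 states the main results. Section 4 makes the rates explicit, and Section 5 concludes. Proofs are in the appendices.

## 2. Minimum distance estimation of the covariance matrix

Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be independent $N_p(0,\Sigma)$ vectors, $p\ge2$, and let $S=n^{-1}\sum_i\boldsymbol y_i\boldsymbol y_i^\top$. The estimator matches the covariances of short-time Fourier coefficients. It depends on three positive integers: a lag range $K$, a smoothing length $b$ and a constant $M$. Put

$$a=\min(K,b),\qquad q=\lceil b/K\rceil .$$

For $1\le t\le p$ and $\omega\in\{2\pi l/(Ma):0\le l<Ma\}$, let $\Pi_{t,\omega}$ be the orthogonal projection onto the complex span of the vectors

$$s\mapsto e^{\mathrm i\omega s}\,\mathbf 1\{t+la\le s<t+(l+1)a\},\qquad 0\le l<\lceil 3MK/a\rceil .$$

For a $p\times p$ matrix $Z$ define

$$\bar Z=\frac1q\sum_{l=0}^{q-1}U^{-lK}ZU^{lK},\qquad [Z]=\max_{t,\omega}\|\Pi_{t,\omega}\bar Z\,\Pi_{t,\omega}\|. \tag{2}$$

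This is a seminorm, and $[Z]\le\max_{|J|\le4MK}\|Z_J\|$. Given a compact class $\Theta$ of covariance matrices, take a measurable choice of

$$\hat\Sigma\in\arg\min_{\Sigma'\in\Theta}\big\{[S-\Sigma']+[\operatorname{low}(S-\Sigma')]\big\}, \tag{3}$$

and let $(\hat T,\hat D)$ be its MCD.

When $b\ge K$, the criterion compares averaged local periodograms and cross-periodograms. When $b=1$, it compares diagonal blocks of $S$. In between, it compares covariance matrices of dimension of order $K/b$, one frequency at a time. The second term in (3) serves to estimate $T$.

## 3. Theoretical results

Fix $\alpha,\beta,L>0$ and $h>1$, and let $1\le\ell\le p$. Write $\phi_{t,t-j}=f_j(t)$. As in the usual model $\phi_{t,t-j}=g_j(t/p)$, each $f_j$, $1\le j<p$, is defined on all of $\{1,\dots,p\}$, although only its values at $t>j$ enter $T$. The row-sum class $\mathcal P$ and the entrywise class $\mathcal Q$ consist of the matrices $\Sigma$ for which such functions exist and the following assumptions hold.

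**A1:** The eigenvalues of $\Sigma$ lie in $[1/h,h]$.

**A2:** For all $t,j,k\ge1$ in range,

$$\sum_{j\ge k}|f_j(t)|\le Lk^{-\alpha}\quad(\text{class }\mathcal P),\qquad |f_j(t)|\le Lj^{-\alpha-1}\quad(\text{class }\mathcal Q).$$

**A3:** For every interval $I\subset\{1,\dots,p\}$ there are polynomials $\pi_0,\dots,\pi_{p-1}$ of degree at most $\beta$ such that, for $t\in I$, both $|\sigma_t^2-\pi_0(t)|$ and the norm of $(f_j(t)-\pi_j(t))_{j\ge1}$ are at most $L(|I|/\ell)^\beta$. The norm is the sum of absolute values for $\mathcal P$ and the maximum for $\mathcal Q$.

By Taylor's formula, A3 covers coefficients and variances that are $\beta$-Hölder functions of $t/\ell$ in the corresponding norm. The choice $\ell=p$ is the rescaled time of locally stationary processes [19]. For $\ell=1$ and $L\ge h$, A3 is no restriction, and the classes are those of [10] up to constants. We recall the result for that case.

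**Remark 1.** Without smoothness, the minimax rates of [10] for $\Sigma^{-1}$ in squared spectral norm are, in the high-dimensional range, $n^{-(2\alpha-1)/(2\alpha)}+\log p/n$ for $\mathcal P$ with $\alpha>1/2$, and $n^{-2\alpha/(2\alpha+1)}+\log p/n$ for $\mathcal Q$.

**Remark 2.** Under A1, each conditional variance $\sigma_t^2$ lies in $[1/h,h]$. The identities $\Sigma^{-1}=T^\top D^{-1}T$ and $\Sigma=T^{-1}DT^{-\top}$ then give $\|T\|\le h$ and $\|T^{-1}\|\le h$.

To state the rate, let $\alpha'=\alpha$ for $\mathcal P$ and $\alpha'=\alpha+1$ for $\mathcal Q$. For $1\le k\le p$ put

$$b_k=\max\{1,\lfloor\ell k^{-\alpha'/\beta}\rfloor\},\qquad N_k=\frac{k}{b_k},\qquad v_k=\frac{N_k+\min(1,N_k)\log p}{n},$$

$$s_k^2=k^{-2\alpha}\max(1,N_k)\quad(\text{class }\mathcal P),\qquad s_k^2=k^{-2\alpha}\quad(\text{class }\mathcal Q).$$

Here $b_k$ is the smoothing length matched to lag range $k$, $s_k$ is the size of the signal at that resolution, and $v_k$ is the squared noise level. Define

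$$r=\min\Big\{1,\ \max_{1\le k\le p}\min(s_k^2,v_k)\Big\}. \tag{4}$$

Let $\zeta=(\log\ell)^2/\ell$ if the class is $\mathcal P$ and $1/\alpha+1/\beta=2$. Otherwise let $\zeta=0$.

**Theorem 1.** *Let $\Theta$ be $\mathcal P$ or $\mathcal Q$, and let $1\le n\le p^{2\alpha}$ and $1\le\ell\le p$. There are $K,b,M$, determined by $n$, $p$ and the class, such that the estimator (3) satisfies*

$$\sup_{\Sigma\in\Theta}E\Big(\|\hat\Sigma-\Sigma\|^2+\|\hat\Sigma^{-1}-\Sigma^{-1}\|^2+\|\hat T-T\|^2+\|\hat D-D\|^2\Big)\le C(r+\zeta).$$

**Proof.** See Appendix B. □

The bound is nonasymptotic and includes $n=1$. Passing from $\Sigma$ to $T$ involves triangular truncation, whose norm grows like $\log p$ [20]. The theorem shows that this factor need not be paid.

**Theorem 2.** *Under the assumptions of Theorem 1, let $W$ be any one of $\Sigma$, $\Sigma^{-1}$ and $T$. Then*

$$\inf_{\hat W}\sup_{\Sigma\in\Theta}E\|\hat W-W\|^2\ge c\,r .$$

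**Proof.** See Appendix B. □

Thus $r$ is the minimax rate for all three matrices whenever $\zeta\lesssim r$. This covers all of $\mathcal Q$, and all of $\mathcal P$ off the curve $1/\alpha+1/\beta=2$. For $\ell=1$ we have $N_k=k$ and $\zeta=0$, and (4) gives the rates in Remark 1, truncated at one.

## 4. Illustrations

We now evaluate (4) in rescaled time. Write

$$\lambda(\kappa)=\min\Big\{\Big(\frac{\log p}{np}\Big)^{2/(2+\kappa)},\frac{\log p}{n}\Big\},\qquad \theta=\min(\alpha,\beta)\Big(2-\frac1{\max(\alpha,\beta)}\Big).$$

**Corollary 1.** *Let $\ell=p$ and $1\le n\le p^{2\alpha}$.*

*(i) For $\mathcal Q$, with $\kappa=1/\alpha+1/\beta+1/(\alpha\beta)$,*

$$r\asymp\lambda(\kappa)+\min\{(np)^{-2/(2+\kappa)},\,n^{-2\alpha/(2\alpha+1)}\}.$$

*(ii) For $\mathcal P$, with $\kappa=1/\alpha+1/\beta$, we have $r\asymp\min\{1,\lambda(\kappa)+B\}$, where*

$$B=\begin{cases}n^{\kappa/2-1}/p,& n\le p^{2\beta},\ \kappa\le2,\\ p^{-\theta},& n\le p^{2\beta},\ \kappa>2,\\ n^{-(2\alpha-1)/(2\alpha)},& n>p^{2\beta}.\end{cases}$$

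*(iii) For $n=1$ and all $\alpha,\beta>0$, the minimax squared spectral norm risk for each of $\Sigma$, $\Sigma^{-1}$ and $T$ over $\mathcal P$ is of order*

$$\min\Big\{1,\ \Big(\frac{\log p}{p}\Big)^{2\alpha\beta/(2\alpha\beta+\alpha+\beta)}+p^{-\theta}\Big\}.$$

*It tends to zero if and only if $\max(\alpha,\beta)>1/2$.*

**Proof.** See Appendix B. □

As a first example, take $\mathcal P$ with $\alpha=2$ and $\beta=1$. Up to logarithms, the rate has three phases.

| Replicates | Minimax rate | Rate without smoothness |
|---|---|---|
| $1\le n\le p^{4/3}$ | $(np)^{-4/7}$ | $n^{-3/4}$ |
| $p^{4/3}\le n\le p^{2}$ | $n^{-1/4}p^{-1}$ | $n^{-3/4}$ |
| $p^{2}\le n\le p^{4}$ | $n^{-3/4}$ | $n^{-3/4}$ |

Next take $\mathcal P$ with $\alpha=2/5$ and $\beta=2$, the smoothness suggested by the second differences in [7,8]. Without smoothness, no estimator is uniformly consistent when $n\le p^{4/5}$. With it, the rate in that range is $\{\log p/(np)\}^{2/5}+p^{-3/5}$. One replicate already gives consistency, but increasing $n$ from $p^{1/2}\log p$ to $p^{4/5}$ does not improve the rate. The reason is that many individually undetectable coefficients can load on the same few columns of $T$.

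## 5. Conclusion and discussion

Under A1–A3 and $n\le p^{2\alpha}$, the value of smooth Cholesky subdiagonals is governed by the ratio $N_k$ of lag range to smoothing length. When it is small, the problem resembles estimation of a local spectrum. When it is large, the problem resembles estimation of many covariance matrices of dimension $N_k$.

Several questions remain. The estimator (3) uses the class parameters and solves a nonconvex problem, and we claim neither adaptation nor a polynomial-time algorithm. We do not know whether the penalized likelihood estimator of [7,8] attains these rates. On the critical curve for $\mathcal P$, our bounds do not match when $r$ is of smaller order than $\zeta$.

## Appendix A. Auxiliary results

Let $(\tau_\omega A)_{ts}=e^{\mathrm i\omega(t-s)}A_{ts}$. This is conjugation by a diagonal unitary matrix, so it preserves norms, products, adjoints and inverses.

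If $A$ has band $k$, then $\omega\mapsto\tau_\omega A$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality and the $L^1$ bound for the Dirichlet kernel [21] give

$$\|(\tau_\omega-1)^jA\|\le(k|\omega|)^j\|A\|,\qquad\|\operatorname{low}(A)\|\lesssim\log(2k)\|A\|. \tag{A.1}$$

The Fejér mean $A^{(k)}$ has entries $(1-|t-s|/k)_+A_{ts}$. It is the average of $\tau_\omega A$ against a probability density on $[-\pi,\pi]$ bounded by $C\min\{k,1/(k\omega^2)\}$. It is also the average of the $k$ block diagonal matrices obtained from the $k$ partitions of $\mathbb Z$ into intervals of length $k$. Hence

$$\|A^{(k)}\|\le\max_{|J|\le k}\|A_J\|. \tag{A.2}$$

The first lemma is a discrete inequality of Landau–Marchaud type [21]. We write $\Delta x_l=x_{l+1}-x_l$.

**Lemma 1.** *If $x_0,\dots,x_m$ lie in a normed space and $m\ge j\ge1$, then*

$$\max_l\|\Delta x_l\|\le C_j\big(m^{-1}\max_l\|x_l\|+m^j\max_l\|\Delta^jx_l\|\big).$$

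**Proof.** Let $P$ be the polynomial of degree less than $j$ that agrees with $x$ at $0,\dots,j-1$. Summing differences $j$ times gives $\|x_l-P(l)\|\le\delta:=m^j\max\|\Delta^jx\|$. Lagrange's formula at the nodes $l\lfloor m/j\rfloor$, $0\le l<j$, bounds $\|P'\|$ on $[0,m]$ by $C_j(\max\|x\|+\delta)/m$. □

**Lemma 2.** *Let $A_{t,t-j}=c_j(t)$ for $1\le j\le k$, with all other entries zero, and let $\sum_{j\le k}|c_j(t)|\le\mu$ for all $t$. Suppose the rows are divided into intervals on each of which every $c_j$ is a polynomial of degree at most $\beta$. If any $k$ or fewer consecutive rows meet at most $m$ intervals, then $\|A\|\lesssim\mu\sqrt m$.*

**Proof.** In an interval $I$ choose $\min(|I|,\lfloor\beta\rfloor+1)$ nodes that maximize the absolute Vandermonde determinant. The Lagrange polynomials are then bounded by one on $I$, so $\sum_j\max_I|c_j|\le(\beta+1)\mu$. A column contains at most one entry at each lag. Its absolute sum is therefore at most $(\beta+1)\mu m$. Finally, $\|A\|^2$ is at most the largest absolute row sum times the largest absolute column sum. □

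**Lemma 3.** *Under A1, if $K\le p$ and $b=b_K$, then*

$$E\big([S-\Sigma]+[\operatorname{low}(S-\Sigma)]\big)^2\le C_M(v_K+v_K^2).$$

**Proof.** Fix unit vectors $u,v$ in the range of some $\Pi_{t,\omega}$, and let $Z$ be $S-\Sigma$ or $\operatorname{low}(S-\Sigma)$. Then $v^*\bar Zu=\sum_{t,s}Q_{ts}(S-\Sigma)_{ts}$, where $Q$ is an average of $q$ deterministic matrices of Frobenius norm at most one. They are supported on translates by multiples of $K$ of a diagonal block of size at most $4MK$. Splitting them into $4M$ families with disjoint blocks gives $\|Q\|\le4M/q$ and $\|Q\|_F^2\le4M/q$.

Apply the Hanson–Wright inequality [22] to the real and imaginary parts. With probability at least $1-4e^{-x}$,

$$|v^*\bar Zu|\le C\big(\|Q\|_F\sqrt{x/n}+\|Q\|x/n\big)\le C_M\big(\sqrt{x/(nq)}+x/(nq)\big).$$

There are at most $Mp^2$ projections, each of rank at most $C_M\max(1,N_K)$. A union bound over $1/4$-nets of their unit spheres bounds $[Z]$ by the same expression with $x$ replaced by $x+C_M\{\max(1,N_K)+\log p\}$. Since $\{\max(1,N_K)+\log p\}/(nq)\le v_K$, integrating the tail proves the lemma. □

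## Appendix B. Proofs of Theorems 1 and 2 and Corollary 1

The quantities $b_k,N_k,s_k,v_k$ change by bounded factors when $k$ changes by a bounded factor. Also, $N_k$ and $v_k$ are nondecreasing.

### Proof of Theorem 1

Put $\epsilon=C_0\sqrt{r+\zeta}$. We choose first a large constant $C_0$, then a large integer $M$, and then a small constant $\epsilon_0$. Dependence of a constant on $M$ is shown by a subscript. The loss is bounded on $\Theta$ by Remark 2, so we may assume $\epsilon\le\epsilon_0$.

**Step 1: choice of $K$.** Since $N_p\ge1$ and $n\le p^{2\alpha}$, we have $s_p^2\le v_p$. Hence $p^{-2\alpha}\le s_p^2\le r<1$.

For $k>p$ keep the definition of $b_k$, and put $s_k^2=k^{-2\alpha}p/b_k$ for $\mathcal P$ and $s_k^2=k^{-2\alpha}$ for $\mathcal Q$. For $k$ a power of two let $e_k=s_k+s_{2k}+s_{4k}+\cdots$.

Consider $\mathcal P$. If $b_p=1$, then $s_p<1$ forces $\alpha>1/2$. If $b_p>1$, then $s_p^2\ge p^{\alpha/\beta-2\alpha}$, which forces $\beta>1/2$. In both cases $s_k\lesssim(p/k)^cs_p$ for $k\ge p$.

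For $k\le p$, $s_k^2$ is of order $k^{-2\alpha}$, $k^{1+\alpha/\beta-2\alpha}/\ell$ and $k^{1-2\alpha}$ on three successive, possibly empty, ranges. The last range is $b_k=1$, and occurs only if $\alpha>1/2$. The middle exponent vanishes only on the critical curve, and the middle range contains $O(1+\log\ell)$ powers of two. Summing geometric series gives

$$e_k\lesssim\sup_{l\ge0}s_{2^lk}+\sqrt\zeta .$$

This also holds for $\mathcal Q$.

Let $K$ be the smallest power of two with $\sup_{l\ge0}s_{2^lK}\le\epsilon$, and let $b=b_K$. For large $C_0$,

$$\epsilon^{-1/\alpha}\le K\le p/8,\qquad v_K\lesssim\epsilon^2,\qquad e_K\lesssim\epsilon,\qquad e_k\lesssim k^{-c}\quad(k\le K). \tag{B.1}$$

The first claim follows from $s_K\ge K^{-\alpha}$ and from $s_k\lesssim s_p$ for $k\ge p/16$. Minimality gives $s_{K/2}>\epsilon\ge\sqrt r$, so $v_{K/2}\le r$, which proves the second. The third follows from the bound on $e_k$.

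The fourth is immediate for $\mathcal Q$. For $\mathcal P$ with $\alpha>1/2$, use $s_k^2\le k^{1-2\alpha}$. For $\mathcal P$ with $\alpha\le1/2$, the sequence $k^{1-2\alpha}/b_k$ is nondecreasing, so $s_k\le k^{-\alpha}+Cs_p\le k^{-\alpha}+\epsilon/2$. Minimality then gives $\epsilon\lesssim K^{-\alpha}$, and hence $e_k\lesssim k^{-\alpha}$ for $k\le K$.

We also note that $b\le p\epsilon^{1/\beta}$ whenever $b>1$.

**Step 2: approximation.** Fix $\Sigma\in\Theta$ and write $\Phi=I-T$ and $\Psi=T^{-1}$. For $k$ a power of two, cut the rows into consecutive intervals of length $b_k$, the last possibly shorter. Define $\Phi_k$ by replacing $f_j$, $j<k$, with the polynomials of A3 on these intervals, and $f_j$, $j\ge k$, with zero. If $b_k=1$, keep $f_j$ for $j<k$ unchanged. Thus $\Phi_1=0$, and $\Phi_k=\Phi$ for large $k$.

For $\mathcal P$, the coefficients of $\Phi_{2k}-\Phi_k$ have row sums $O(k^{-\alpha})$ and are polynomial on the common refinement of two partitions. Lemma 2 applies with $m\lesssim1+\min(k,p)/b_k$. For $\mathcal Q$, this matrix has band $2k$ and entries $O(k^{-\alpha-1})$. In both cases,

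$$\|\Phi_{2k}-\Phi_k\|\lesssim s_k,\qquad\|\Phi-\Phi_k\|\lesssim e_k. \tag{B.2}$$

By (A.1), (B.1) and (B.2), $\|\tau_\omega T-T\|\lesssim k^{-c}+k|\omega|$ for powers of two $k\le K$. Taking $k\asymp\min(K,|\omega|^{-1/2})$, with $c\le1$, bounds this by $C(K^{-c}+|\omega|^{c/2})$. The same bound holds for $\Psi$, since $\tau_\omega\Psi-\Psi=-(\tau_\omega\Psi)(\tau_\omega T-T)\Psi$. Averaging against the Fejér kernel gives, with a new $c\le1/2$,

$$\|T-T^{(k)}\|+\|\Psi-\Psi^{(k)}\|\lesssim k^{-c},\qquad1\le k\le K. \tag{B.3}$$

Let $\rho=\lfloor\max(\alpha,\beta)\rfloor+1$. We have $s_k\le(K/k)^\alpha s_K$ for $k\le K$. Summing over powers of two, (A.1) and (B.2) give

$$\|(\tau_\omega-1)^\rho T\|\lesssim_M\sum_{k<K}(k/K)^\rho s_k+e_K\lesssim\epsilon,\qquad|\omega|\le M/K. \tag{B.4}$$

Now let $b>1$, $|J|\le p/2$ and $1\le d\le2Mb$. Consider the sequences $l\mapsto T_{J+ld}$ and $l\mapsto D_{J+ld}$, over all $l$ with $J+ld\subset\{1,\dots,p\}$. We claim that

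$$\|\Delta^\rho T_{J+ld}\|+\|\Delta^\rho D_{J+ld}\|\lesssim_M\epsilon. \tag{B.5}$$

By A3 on an interval of length $\rho d+1$, the $\rho$th differences with step $d$ of $\sigma_t^2$ and of $(f_j(t))_j$ are $O_M(K^{-\alpha'})$, the latter in the norm of the class. This proves the claim for $D$.

For $T$, replace $\Phi$ by $\Phi_K$ at a cost $O(e_K)$. The differenced coefficients vanish for $j\ge K$ and still have norm $O_M(K^{-\alpha'})$. They are polynomial on the common refinement of $\rho+1$ shifted partitions. Lemma 2 for $\mathcal P$, and the entrywise bound for $\mathcal Q$, give a matrix norm $O_M(s_K)$. This proves (B.5).

**Step 3: products and inverses.** Let $\nu=2\rho^2$. Call a sequence of matrices *flat* if

$$\|\Delta^jx_l\|\lesssim_M\epsilon^{j/\nu},\qquad0\le j\le\nu .$$

The sequences $l\mapsto\tau_{l\omega}T$ in (B.4) and the two sequences in (B.5) are flat. To see this, put $m=\lceil\epsilon^{-1/(2\rho)}\rceil$. Each sequence has more than $m$ terms, because $p/d\ge\epsilon^{-1/\beta}/(2M)$ in (B.5). Lemma 1 with $j=\rho$ bounds first differences by $C_M\epsilon^{1/(2\rho)}=C_M\epsilon^{\rho/\nu}$. This handles the orders $1\le j<\rho$, and (B.4) and (B.5) handle $\rho\le j\le\nu$.

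Sums, adjoints and products of flat sequences are flat. So are their inverses, when these are bounded. Both statements follow by induction on the order from

$$\Delta(x_ly_l)=(\Delta x_l)y_{l+1}+x_l\Delta y_l,\qquad\Delta(x_l^{-1})=-x_{l+1}^{-1}(\Delta x_l)x_l^{-1}.$$

Take $M\ge\nu$. For small $\epsilon_0$ all our sequences have more than $M$ terms, and Lemma 1 with $j=\nu$ and $m=M$ gives

$$\|\Delta x_l\|\le\frac CM\sup_{l'}\|x_{l'}\|+C_M\epsilon . \tag{B.6}$$

**Step 4: cancellation of the edge effect.** Let $\Sigma_0,\Sigma_1\in\Theta$, with factors $T_i,D_i$ and $\Psi_i=T_i^{-1}$. Put $H=\Sigma_1-\Sigma_0$. From (1),

$$F:=T_1HT_0^\top=D_1(T_0\Psi_1)^\top-T_1\Psi_0D_0. \tag{B.7}$$

In particular,

$$\operatorname{diag}(F)=D_1-D_0,\qquad\operatorname{low}(F)=-(T_1-T_0)\Psi_0D_0. \tag{B.8}$$

For lower triangular matrices and an interval $J$, we have $(AA')_J=A_JA'_J$ and $(A^{-1})_J=(A_J)^{-1}$. Each term on the right of (B.7) is a product of lower triangular matrices or the transpose of one. Thus $F_J$ and $\operatorname{low}(F)_J$ are given by the same formulas in $(T_i)_J$ and $(D_i)_J$.

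Let $G$ be $F$ or $\operatorname{low}(F)$, and put $X=\Psi_1G\Psi_0^\top$. Then $\|X\|\asymp\|G\|$. By Step 3, the sequences $\tau_{l\omega}G$, $\tau_{l\omega}X$ and, if $b>1$, $G_{J+ld}$ are flat. By (B.6), each of

$$\|\tau_\omega G-G\|,\qquad\|\tau_\omega X-X\|,\qquad\|G_{J+d}-G_J\| \tag{B.9}$$

is at most $C\|G\|/M+C_M\epsilon$, in the ranges of (B.4) and (B.5).

**Step 5: the seminorm controls the norm.** We show that

$$\|G\|\le C[X]+C_M\epsilon. \tag{B.10}$$

The Fejér kernel of order $K$ has mass $O(1/M)$ outside $|\omega|\le M/K$. So (A.2) and (B.9) give, for $Z=G$ and $Z=X$,

$$\max_{|J|\le K}\|Z_J\|\ge(1-C/M)\|Z\|-C_M\epsilon. \tag{B.11}$$

If $b=1$, the left side with $Z=X$ is at most $[X]$, and (B.10) follows.

Let $b>1$, and take $J$ attaining the maximum for $G$. Since $K\le p/8$ and $Mb/p$ is small, one of $J\pm2Mb$ has at least $2Mb$ indices of $\{1,\dots,p\}$ on each side. Replace $J$ by this translate, and let $u,v$ be real unit vectors on $J$ with $v^\top Gu=\|G_J\|$. Two applications of (B.9) give

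$$(U^dv)^\top G\,U^du\ge(1-C/M)\|G\|-C_M\epsilon,\qquad0\le d\le2Mb .$$

We transfer this bound to $X$. For small $\epsilon_0$ we have $M\le K$. Put $u'=(T_0^{(M)})^\top u$ and $v'=(T_1^{(M)})^\top v$. These vectors have norm at most $h$. They are supported on the interval $J'$ obtained by adding $M$ indices to the left of $J$. By (B.3) and the flatness of $(T_0)_{J'+ld}$,

$$\|T_0^\top U^du-U^du'\|\le CM^{-c}+C_M\epsilon^{1/\nu},$$

and the same holds for $T_1$, $v$ and $v'$. Since $G=T_1XT_0^\top$, for large $M$ and then small $\epsilon_0$ we obtain

$$(U^dv')^\top X\,U^du'\ge\tfrac12\|G\|-C_M\epsilon,\qquad0\le d\le2Mb. \tag{B.12}$$

Finally we localize in frequency. Put $m=Ma$ and

$$u_\omega=m^{-1/2}\sum_{d=0}^{m-1}e^{\mathrm i\omega d}U^du',$$

and define $v_\omega$ likewise. Let $\operatorname{Av}$ denote the average over the $m$ frequencies of Section 2. Orthogonality gives $\operatorname{Av}\|u_\omega\|^2=\|u'\|^2$. Since $m+(q-1)K\le2Mb$, orthogonality and (B.12) also give

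$$\operatorname{Av}\,v_\omega^*\bar Xu_\omega=\frac1m\sum_{d=0}^{m-1}(U^dv')^\top\bar X\,U^du'\ge\tfrac12\|G\|-C_M\epsilon. \tag{B.13}$$

Write $u_\omega(t)=e^{\mathrm i\omega t}g_\omega(t)$, where $g_\omega(t)=m^{-1/2}\sum_{s=t-m+1}^te^{-\mathrm i\omega s}u'_s$. For $d<a$, the increment $g_\omega(t+d)-g_\omega(t)$ is a difference of two sums of $d$ consecutive terms. Hence

$$\operatorname{Av}\sum_t|g_\omega(t+d)-g_\omega(t)|^2\le\frac{4d}m\|u'\|^2 .$$

Let $t_0=\min J'$. The support of $u_\omega$ lies in $[t_0,t_0+3MK)$, and $\Pi_{t_0,\omega}$ replaces $g_\omega$ by its means over intervals of length $a$. On such an interval, the sum of squared deviations from the mean is $a^{-1}\sum_{t<t'}|g_\omega(t)-g_\omega(t')|^2$. Therefore

$$\operatorname{Av}\|u_\omega-\Pi_{t_0,\omega}u_\omega\|^2\le\frac2M\|u'\|^2,$$

and likewise for $v_\omega$. By the Cauchy–Schwarz inequality, the left side of (B.13) is at most $h^2[X]+CM^{-1/2}\|X\|$. For large $M$ this proves (B.10).

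We now fix $M$. Taking $G=F$, so that $X=H$, gives

$$\|F\|\lesssim[H]+\epsilon. \tag{B.14}$$

**Step 6: the Cholesky factor.** Take $G=\operatorname{low}(F)$, and define the bilinear map

$$\Gamma(A,A')=A\operatorname{low}(F)A'^\top-\operatorname{low}(AFA'^\top).$$

Then $X-\operatorname{low}(H)=\Gamma(\Psi_1,\Psi_0)$.

Suppose $A,A'$ are lower triangular with band $k$. An entry $F_{ts}$ with $|t-s|>k$ contributes to $AFA'^\top$ only strictly on its own side of the diagonal, so it cancels in $\Gamma(A,A')$. We may therefore replace $F$ by $2F^{(2k)}-F^{(k)}$. This matrix agrees with $F$ for $|t-s|\le k$, has band $2k$, and has norm at most $3\|F\|$. By (A.1),

$$\|\Gamma(A,A')\|\lesssim\log(2k)\|A\|\|A'\|\|F\| .$$

Telescoping over powers of two and using (B.3), we get

$$\|\Gamma(\Psi_1^{(K)},\Psi_0^{(K)})\|\lesssim\sum_{k=1,2,4,\dots}k^{-c}\log(2k)\|F\|\lesssim\|F\| .$$

The seminorm is bounded by the norms of principal submatrices of size at most $4MK$. So (A.1) and (B.3) also give

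$$\big[\Gamma(\Psi_1,\Psi_0)-\Gamma(\Psi_1^{(K)},\Psi_0^{(K)})\big]\lesssim K^{-c}\|G\|+K^{-c}\log(2K)\|F\| .$$

Thus $[X]\le[\operatorname{low}(H)]+C\|F\|+CK^{-c}\|G\|$. Insert this in (B.10). The last term is absorbed because $K\ge\epsilon_0^{-1/\alpha}$, and so

$$\|\operatorname{low}(F)\|\lesssim[\operatorname{low}(H)]+\|F\|+\epsilon. \tag{B.15}$$

**Step 7: conclusion.** By (B.7), (B.8), (B.14), (B.15) and Remark 2,

$$\|\Sigma_1-\Sigma_0\|+\|\Sigma_1^{-1}-\Sigma_0^{-1}\|+\|T_1-T_0\|+\|D_1-D_0\|\lesssim[H]+[\operatorname{low}(H)]+\epsilon .$$

This deterministic bound holds for every pair in $\Theta$. Take $\Sigma_0=\Sigma$ and $\Sigma_1=\hat\Sigma$. By (3) and the triangle inequality, the two seminorms sum to at most $2[S-\Sigma]+2[\operatorname{low}(S-\Sigma)]$. Lemma 3 and $v_K\lesssim\epsilon^2$ complete the proof. □

### Proof of Theorem 2

All hypotheses have $D=I$ and $T=I-\Phi$ with $\|\Phi\|$ below a small constant. Then A1 holds. Since $\det T=1$, the Kullback–Leibler divergence of the sample from a sample of $N_p(0,I)$ is

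$$\tfrac n2\operatorname{tr}(\Phi\Sigma\Phi^\top)\lesssim n\|\Phi\|_F^2. \tag{B.16}$$

If $p$ is bounded, so is $n$. Comparing $\Phi=0$ with a small constant first subdiagonal then gives a constant lower bound. So let $p$ be large.

*Choice of scale.* The maximum in (4) is attained, up to a constant, at some $k\le p/4$ with $b_k\le p^{1-c}$. The restriction $k\le p/4$ costs only a constant. For the other restriction, let $k_0=\lceil p^{1/(8\alpha+4)}\rceil$. The bound on $b_k$ holds if $k\ge k_0$ or $b_k\le\sqrt p$. For any other $k$, we have $v_k\le v_{k_0}$ and

$$v_k\lesssim k_0p^{-1/2}\log p\lesssim k_0^{-2\alpha}\le s_{k_0}^2,$$

so $k$ can be replaced by $k_0$.

*The hypotheses.* Fix such a $k$, and put $b=b_k$ and $R=\lceil k/b\rceil$. Let $w=\min(k,b)$ for $\mathcal P$ and $w=k$ for $\mathcal Q$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported on $[0,1]$ and equal to one on $[1/4,3/4]$.

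For a position $t_0$ and signs $\xi=(\xi_0,\dots,\xi_{R-1})$ with $\xi_0=1$, set

$$f_{lb+j}(t_0+lb+x)=\frac{\mu\,\xi_l}{w}\,\psi\Big(\frac x{b+1}\Big),\qquad0\le l<R,\quad1\le x\le b,\quad1\le j\le w,$$

and set all other coefficients to zero.

The lags are at most $2k$, the row sums at most $\mu$, and the entries at most $\mu/w$. On an interval $I$, the polynomial approximation error is $O\{\mu(|I|/b)^\beta\}$ in the sum norm and $O\{(\mu/w)(|I|/b)^\beta\}$ in the maximum norm. This follows from Taylor's formula if $|I|\le b$, and by using zero polynomials otherwise. Since $b\ge\ell k^{-\alpha'/\beta}/2$, assumptions A2 and A3 hold when $\mu\le ck^{-\alpha}$.

The $R$ row blocks of $\Phi$ are $\xi_lZ$ for one matrix $Z$, and all occupy the same columns $t_0+1-w,\dots,t_0+b-1$. The row sums of $Z$ are at most $\mu$ and its column sums at most $\mu\min(b,w)/w$. Its entries are nonnegative and total at least $\mu b/2$. The row and column sums give an upper bound, and constant test vectors give a lower bound, so

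$$\|Z\|^2\asymp\mu^2\min(b,w)/w,\qquad\|Z\|_F^2\le\mu^2b/w .$$

Consequently $\delta:=\|\Phi\|=\sqrt R\,\|Z\|$ satisfies

$$\delta^2\asymp\mu^2k^{2\alpha}s_k^2,\qquad\|\Phi\|_F^2\lesssim\delta^2\max(1,b/k).$$

Choose $\mu$ so that $\delta^2=c_1\min(1,s_k^2,v_k)$ with $c_1$ small. The hypotheses then lie in $\Theta$, and (B.16) is at most $Cc_1(R+\log p)$.

*Counting.* Each hypothesis occupies an interval of at most $2k+b\le3Rb$ indices. Use $\lfloor p/(2k+b)\rfloor$ disjoint positions. At each, use at least $e^{(R-1)/8}$ sign vectors with pairwise Hamming distance at least $(R-1)/4$, which exist by the Varshamov–Gilbert bound. The logarithm of the number of hypotheses is at least

$$(R-1)/8+\log(p/b)-\log(6R)\gtrsim R+\log p .$$

*Separation.* Let $A$ be the difference of two of the matrices $\Phi$. We claim that $\|A+A^\top\|\ge\delta/\sqrt2$.

If $R=1$, the positions differ. Then $A+A^\top$ contains $\Phi+\Phi^\top$ as a principal submatrix, and $\Phi$ has nonnegative entries, so the norm is at least $\delta$.

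If $R\ge2$, the row blocks $l\ge1$ are disjoint from the occupied columns. On these rows and columns, $A+A^\top$ has blocks $\xi_lZ$ if the positions differ and $(\xi_l-\xi_l')Z$ otherwise. Its norm is thus at least $\sqrt{R-1}\,\|Z\|$, which proves the claim.

The matrices $T$ are therefore separated by $c\delta$. Since $\Sigma^{-1}=I-\Phi-\Phi^\top+\Phi^\top\Phi$, the precision matrices are separated by $\delta/\sqrt2-2\delta^2\ge c\delta$. By A1, the covariance matrices are also separated by $c\delta$.

Fano's inequality [23] states that a test among $m$ laws, each within divergence $\mathcal K$ of a fixed law, has maximal error probability at least $1-(\mathcal K+\log2)/\log m$. For small $c_1$ and large $p$ this is at least $1/2$. Each minimax risk is therefore at least $c\delta^2\asymp r$. □

### Proof of Corollary 1

Parametrize by $x=k^{-\alpha}\in[p^{-\alpha},1]$, which may be treated as continuous at the cost of constants. In both classes $N\asymp\min(x^{-1/\alpha},x^{-\kappa}/p)$, and

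$$\min(s^2,v)\asymp\min(s^2,N/n)+\min\{s^2,\min(1,N)\log p/n\}. \tag{B.17}$$

If $s=x$, each term is the minimum of an increasing and a nonincreasing function of $x$. Evaluating at the crossing points gives $\lambda(\kappa)$ for the second term and the other term of (i) for the first. This proves (i).

For $\mathcal P$ we have $s^2=x^2\max(1,N)$. The maximum of (B.17) is therefore at least a constant times $\lambda(\kappa)+B'$, where

$$B'=\max_xN\min(x^2,1/n)\asymp\max_{p^{-\alpha}\le x\le n^{-1/2}}\min(x^{2-\kappa}/p,\ x^{2-1/\alpha}).$$

The two branches cross at $x=p^{-\beta}$. Comparing this point with the endpoints gives $\min(1,B')\asymp\min(1,B)$.

Conversely, (B.17) is $O(\lambda(\kappa)+B')$ if $N\le1$, if $N\ge\log p$, if $x^2\le1/n$, or if $x^2\ge\log p/n$. In the remaining window $x\lesssim x_1:=p^{-1/\kappa}$, and $x$ and $n^{-1/2}$ are within logarithmic factors of $x_1$. There are two cases.

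- If $\kappa\le2$, then $s^2\lesssim x_1^2$. The second term of (B.17) is at most $C\min(x_1^2,\log p/n)\lesssim\lambda(\kappa)$, and the first is at most $B'$.
- If $\kappa>2$, then $n\le p^{2\beta}$ for large $p$, and $s^2\lesssim p^{-2/\kappa}\log p\lesssim p^{-\theta}$. The last step uses $\theta=1-\min(\alpha,\beta)(\kappa-2)<2/\kappa$.

This proves (ii).

For (iii), let $n=1$. If $\kappa\le2$, then $\theta\ge1$, and $B$, $p^{-\theta}$ and $\zeta$ are all $O(\lambda(\kappa))$. If $\kappa>2$, then $B=p^{-\theta}$ and $\zeta=0$. Theorems 1 and 2 give the stated rate. It tends to zero exactly when $\theta>0$, that is, when $\max(\alpha,\beta)>1/2$. □
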